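# It takes three firms: a stable flip on Bertrand under best-response adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soeiro and Pinto showed that positive network effects between two consumer groups can give two identical firms a downward-sloping demand and positive profits. We ask whether this can happen when demand comes from consumer adjustment instead of equilibrium selection. Finitely many groups follow the continuous-time best-response dynamic, while firms commit to prices and maximize long-run average profit. With two firms it cannot happen. For $n$ groups, long-run demand has at most $n$ steps, and whenever profits are equal and positive, some firm can multiply its profit by nearly $\sec^2\frac{\pi}{2n+2}$. This factor is sharp. With three firms it can happen. In an open set of seven-group games there is a pure price equilibrium with positive profits, in which consumers follow an attracting cycle and average demand is locally smooth and downward sloping. Suitable games give stable profitable equilibria for every larger number of firms. A necessary condition is that influence circulates around a loop of at least three groups.

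## 1 Introduction

When products are identical, a small price cut wins the market, and consumers who like to imitate one another seem only to make the cut more attractive. Soeiro and Pinto (2023) showed that this intuition depends on who imitates whom. With two suitably linked groups, positive network effects alone support a duopoly in which demand responds gradually to prices and both firms profit.

Would consumers who simply move to their best option ever produce such a demand? In this note we answer the question for finitely many groups under best-response adjustment. They never do when there are two firms. They can when there are three.

### 1.1 Motivation

Hotelling (1929) traced the stability of competition to a gradual response of sales to prices. The standard source of that response is a continuous distribution of tastes (Caplin and Nalebuff, 1991), to which weak network effects can be added (Grilo, Shy and Thisse, 2001).

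Without such a distribution, consumers typically have several equilibria at given prices, and demand depends on which one is selected. Banerji and Dutta (2009) and Aoyagi (2018) obtain segmented markets on consumer networks in this way. Such an outcome is more convincing if consumers, starting from where they are, would actually reach the demand that is supposed to deter a deviation.

### 1.2 Soeiro and Pinto's solution

Take two groups of size one, and let $\alpha_{ik}\ge0$ be the influence of group $k$ on group $i$. Along the consumer equilibria in which both groups split between firms $a$ and $b$, the share of group $i$ at $a$ is $\frac12+\frac{\kappa_i}{2}(p^a-p^b)$, where

$$\kappa_1=\frac{\alpha_{22}-\alpha_{12}}{\det(\alpha_{ik})},\qquad \kappa_2=\frac{\alpha_{11}-\alpha_{21}}{\det(\alpha_{ik})}.$$

Soeiro and Pinto (2023) observe that $\kappa_1+\kappa_2$ can be negative. This gives a locally smooth and decreasing demand, which they call a *Hotelling selection*. If the sum is negative enough, the common price $2/|\kappa_1+\kappa_2|$ is part of a subgame-perfect equilibrium. Soeiro and Pinto (2021) study local equilibria of this kind for duopolies with more groups.

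### 1.3 Limitations and adjustment

The selection asks some consumers to move against their current incentives.

**Illustrative example 1** (from Soeiro and Pinto, 2023). Let $(\alpha_{11},\alpha_{12},\alpha_{21},\alpha_{22})=(7,4,1,0)$. Both firms charge $4$ and serve half of each group. Since $\kappa_1=1$, a small price cut by $a$ is supposed to send part of group 1 to $b$. Immediately after the cut, however, everybody strictly prefers $a$, and each move to $a$ reinforces that preference. Under adjustment, $a$ takes the whole market and almost doubles its profit.

One might hope to repair this with more groups, a less symmetric outcome, or consumers who never come to rest. Theorem 1 shows that none of these works in a duopoly. It also determines exactly how close $n$ groups can come when profits are equal.

### 1.4 A third firm

With two firms, following a group means following it in both directions. With three, consumers can follow a group into a firm, decline to follow it to the next one, and return to where they were. Three such links in a loop create negative feedback out of positive effects. The market then keeps rotating, and a price cut lengthens a firm's turn in fashion only a little. Theorem 2 shows that this can support an exact price equilibrium, against deviations of every size.

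Several ingredients are known. Apt, Simon and Wojtczak (2016) show that coordination games on directed graphs have pure equilibria with two colours but may have none with three, when nodes have restricted colour sets. Our loop is a version of their triangle. Its dynamics reduce to the oscillator of Glass and Pasternack (1978), which is also the best-response cycle of Jordan's (1993) three-player game (Gaunersdorfer and Hofbauer, 1995). Matsuyama (1992) and Baumann (2019) obtain fashion cycles from consumers who want to differ from others. To our knowledge, it is new that a cycle of pure conformists can support a price equilibrium, and that a third firm is necessary for this.

## 2 Main results

### 2.1 Letting groups adjust

There are $m\ge2$ firms with zero costs and $n$ groups with sizes $N_i>0$. Every consumer buys from one firm. A *state* $\sigma$ lists the share $\sigma_i^j$ of each group $i$ at each firm $j$. At prices $\mathbf p\ge0$, the value of firm $j$ to group $i$ is

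$$v_i^j=-p^j+\sum_k\alpha_{ik}\sigma_k^j,\qquad \alpha_{ik}\ge0 .$$

A *game* consists of the matrix $M=(\alpha_{ik})$ and the sizes. Firms enter symmetrically, so products are undifferentiated.

Consumers reconsider at rate one and choose a currently best firm (Gilboa and Matsui, 1991). A *path* at $\mathbf p$ is an absolutely continuous solution of

$$\dot\sigma_i=\beta_i-\sigma_i,$$

where $\beta_i(t)$ is a probability vector supported on the firms that maximize $v_i^j$. Paths exist from every state but need not be unique (Benaïm, Hofbauer and Sorin, 2005). The constant paths are the consumers' Nash equilibria.

The *average* of a path is $\bar\sigma=\lim_{T\to\infty}\frac1T\int_0^T\sigma\,dt$, which is also the average of $\beta$. Long-run demand is $D^j=\sum_iN_i\bar\sigma_i^j$, and long-run profit is $p^jD^j$.

**Definition 1.** Prices $\mathbf p^*$ and a nonempty compact set of states $K$ form a *stable equilibrium* if $K$ has a compact neighborhood $U$ such that:

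- (a) at $\mathbf p^*$, paths from $K$ stay in $K$, and paths from $U$ approach $K$ uniformly;
- (b) at $\mathbf p^*$, all paths from $U$ have the same average $\sigma^*$;
- (c) if one firm changes its price, no path from $U$ gives it a higher long-run profit, measured by the upper limit if the average does not exist.

The equilibrium is *profitable* if every firm has positive profit.

Condition (c) covers every path and every date of deviation. It leaves no room for selecting a consumer response that punishes the deviator.

### 2.2 Results

We start with two firms. Write $x_i=\sigma_i^a$, $\delta=p^a-p^b$ and $u_i(x)=\sum_k\alpha_{ik}(2x_k-1)$. Group $i$ prefers $a$ if $u_i(x)>\delta$ and prefers $b$ if $u_i(x)<\delta$.

**Lemma 1.** *Let $m=2$ and fix an initial state. There are numbers $\theta_1,\dots,\theta_n$ such that, along every path from that state, $x_i\to1$ if $\delta<\theta_i$ and $x_i\to0$ if $\delta>\theta_i$.*

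In the long run, each group therefore acts like a single consumer with a reservation price gap. The lemma is in the spirit of Hirsch's (1985) generic convergence for smooth cooperative systems, and the last step of the proof uses a cohesive set as in Morris (2000).

*Proof.* Let $x$ and $z$ be paths from the initial state at gaps $\delta$ and $\delta'<\delta$. Let $\beta^x$ and $\beta^z$ be the corresponding fractions of revising consumers who choose $a$. We show that $x_i\not\to0$ implies $z_i\to1$. The lemma then holds with $\theta_i$ equal to the supremum of the gaps at which some path has $x_i\not\to0$. This supremum is finite because $u_i$ is bounded.

Choose $\eta>0$ such that, for all states $\xi,\zeta$ and groups $k$,

$$\zeta\ge\xi-2\eta\mathbf 1\ \text{ and }\ u_k(\xi)\ge\delta\quad\Longrightarrow\quad u_k(\zeta)>\delta'. \tag{1}$$

Coordinates move at speed at most one. If $z(t_0)\ge x(t_0)$, then (1) gives $\beta^z\ge\beta^x$ on $[t_0,t_0+\eta]$, so $e^t(z-x)$ is nondecreasing there. Hence $z\ge x$ at all times.

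Next we claim that, for each integer $r\ge0$ and all large $t$,

$$z(t)\ge x(t+s)-\eta\mathbf 1\qquad\text{whenever }|s|\le r\eta. \tag{2}$$

We have just proved the case $r=0$. If (2) holds for $r$, then from some time $t_r$ on we have $z(t)\ge x(t+s)-2\eta\mathbf 1$ for all $|s|\le(r+1)\eta$. For each such $s$, (1) gives $\beta^z(t)\ge\beta^x(t+s)$ for almost all $t\ge t_r$. Thus $z(t)-x(t+s)\ge-e^{-(t-t_r)}\mathbf 1$, which proves (2) for $r+1$.

Call a set $S$ of groups *recurrent* if there are a number $L$ and times $t_\ell\to\infty$ such that each $k\in S$ has $u_k(x)\ge\delta$ somewhere in each window $[t_\ell-L,t_\ell+L]$. If $x_i\not\to0$, then $\{i\}$ is recurrent. Take a maximal recurrent set $S\ni i$, together with its windows.

Let $k\notin S$ and $L'>L$. By maximality, $u_k(x)<\delta$ throughout $[t_\ell-L',t_\ell+L']$ for all large $\ell$. Since $L'$ is arbitrary, $x_k\to0$ uniformly on the original windows. It follows that $u_k(\mathbf 1_S)\ge\delta$ for all $k\in S$, where $\mathbf 1_S$ is the indicator vector of $S$.

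By (1) and (2), for any $L'$ and all large $\ell$, every group in $S$ strictly prefers $a$ along $z$ throughout $[t_\ell-L',t_\ell]$. So $z(t_\ell)\ge\mathbf 1_S-\eta\mathbf 1$ for large $\ell$. From then on, (1) with $\xi=\mathbf 1_S$ keeps all of $S$ moving to $a$. In particular, $z_i\to1$. ∎

**Theorem 1.** *Let $m=2$. Take any game with $n$ groups, any prices and any path. Suppose that the average profits over $[0,T]$ have a limit point $(\Pi^a,\Pi^b)$, as $T\to\infty$, with both entries positive. Put*

$$\rho=\frac{(\sqrt{\Pi^a}+\sqrt{\Pi^b})^2}{\Pi^a+\Pi^b+2\sqrt{\Pi^a\Pi^b}\cos\frac{\pi}{n+1}}>1 .$$

*Then some firm $j$ can, by changing its price, secure at least any given long-run profit below $\rho\,\Pi^j$ along every path from the same initial state. In particular, no duopoly has a profitable stable equilibrium.*

*For equal profits, $\rho=\sec^2\frac{\pi}{2n+2}$, and this factor is best possible for every $n$.*

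*Proof.* Choose units so that $\sum_iN_i=1$ and $p^a+p^b=1$. Let $V^j$ be the supremum of the profits that firm $j$ can secure. Order the groups by increasing $\theta_i$. Let $r_i$ be $p^b+\theta_i$ truncated to $[0,1]$, and let $q_i=\sum_{k>i}N_k$. By Lemma 1, pricing just below $r_i$ or $1-r_i$, respectively, gives

$$V^a\ge r_iq_{i-1},\qquad V^b\ge(1-r_i)(1-q_i). \tag{3}$$

Set $g_{2i+1}=q_i$ and $g_{2i}=1-r_i$, so that $g_1=1$ and $g_{2n+1}=0$. By (3), $g_k(1-g_{k+1})$ is at most $V^a$ for odd $k$ and at most $V^b$ for even $k$.

We now use the classical link between such products and tridiagonal matrices (Chihara, 1978). The matrix of order $2n+1$ with entries $g_k$ at $(k,k+1)$ and $1-g_k$ at $(k,k-1)$ has row sums one, so $1$ is an eigenvalue. It has the same characteristic polynomial as the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{g_k(1-g_{k+1})}$.

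Raising these entries to $\sqrt{V^a},\sqrt{V^b},\sqrt{V^a},\dots$ cannot lower the largest eigenvalue. The square of the resulting matrix splits into an odd and an even block, which have the same nonzero eigenvalues. The even block is tridiagonal of order $n$, with diagonal $V^a+V^b$ and off-diagonal $\sqrt{V^aV^b}$. Its largest eigenvalue therefore satisfies

$$V^a+V^b+2\sqrt{V^aV^b}\cos\tfrac{\pi}{n+1}\ \ge\ 1\ \ge\ (\sqrt{\Pi^a}+\sqrt{\Pi^b})^2,$$

where the last step is Cauchy–Schwarz. Hence $V^j\ge\rho\,\Pi^j$ for some $j$.

For sharpness, let $\omega=\pi/(2n+2)$ and

$$g_k=\frac{\sin((k+1)\omega)}{2\cos\omega\,\sin(k\omega)}=\frac{1+\tan\omega\cot(k\omega)}2,\qquad 1\le k\le 2n+1 .$$

This sequence decreases from $1$ to $0$. It satisfies $g_{2n+2-k}=1-g_k$ and $g_k(1-g_{k+1})=\frac14\sec^2\omega$. Take $N_i=g_{2i-1}-g_{2i+1}$, $\theta_i=\frac12-g_{2i}$, and a diagonal matrix with $\alpha_{ii}=|\theta_i|$. Start group $i$ at $a$ if $\theta_i>0$, at $b$ if $\theta_i<0$, and evenly split if $\theta_i=0$.

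At prices $(\frac12,\frac12)$ this state is a consumer equilibrium, and each firm earns $\frac14$. Its thresholds are the $\theta_i$. No deviation earns more than the largest product in (3), and all those products equal $\frac14\sec^2\omega$. ∎

For one group the factor is Bertrand's $2$. For two groups it is $4/3$, and for large $n$ it is about $1+\pi^2/(4n^2)$.

**Remark 1.** Lemma 1 and the lower bound in Theorem 1 use only that each $u_i$ is continuous and nondecreasing. They therefore also hold with nonlinear positive network effects and with group-specific tastes for the firms.

Adding firms does not help in a generic game if consumers must come to rest. Call $M$ *generic* if its entries satisfy no nontrivial linear relation with coefficients in $\{-1,0,1\}$. This excludes finitely many hyperplanes.

**Proposition 1.** *For any $m$ and any generic $M$, there is no profitable stable equilibrium in which $K$ is a single state.*

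The proof is in Appendix B. The proposition directs us to markets that keep moving.

Label three firms $0,1,2$, with indices modulo $3$. Take three *anchor* groups $A_j$, three *trendsetter* groups $B_j$, and one group $F$ of *followers*. In the order $A_0,A_1,A_2,B_0,B_1,B_2,F$, let

$$W_0=\begin{pmatrix}
1&0&0&0&0&0&0\\
0&1&0&0&0&0&0\\
0&0&1&0&0&0&0\\
3&2&0&0&2&0&0\\
0&3&2&0&0&2&0\\
2&0&3&2&0&0&0\\
2&2&2&2&2&2&0
\end{pmatrix}.$$

The game $M_\varepsilon$ is obtained by dividing the first six rows by $\varepsilon$. The first six groups have size $\varepsilon^2$, and the followers have size one. Thus a few consumers care a great deal about each other, and everybody else weighs price against popularity among those few. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2.**

1. *Let $m=3$. For all sufficiently small $\varepsilon>0$, the game $M_\varepsilon$ has a profitable stable equilibrium with a common price $p_\varepsilon$, and $p_\varepsilon\to4\ln\varphi$ as $\varepsilon\to0$.*
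2. *Let $m=3$. There is a nonempty open set of seven-group games, with all $\alpha_{ik}>0$, that have a profitable stable equilibrium.*
3. *For every $m\ge3$, some game with $7\lceil m/3\rceil$ groups has a profitable stable equilibrium.*

*In parts 1 and 2, $K$ is a periodic orbit. For prices near equilibrium, all paths from $U$ have the same long-run demand, which is smooth and satisfies $\partial D^j/\partial p^j<0$.*

Together, the two theorems say that some game with finitely many groups has a profitable stable equilibrium if and only if there are at least three firms.

The proof, in Appendix A, starts from the limit $\varepsilon=0$, where the cycle and its demand can be computed exactly. Small deviations are controlled by the smooth dependence of the cycle on the parameters. Intermediate deviations barely disturb the six small groups, so a strict inequality from the limit carries over. Very high prices retain too few customers to be profitable.

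## 3 Discussion

Which interaction structures allow this? In Soeiro and Pinto's duopoly, what matters is whether a group's influence points inward or outward. Here it matters whether influence goes around.

**Definition 2.** Influence *circulates* if there are distinct groups $i_1,\dots,i_k$, with $k\ge3$, such that

$$\alpha_{i_1i_2}\alpha_{i_2i_3}\cdots\alpha_{i_ki_1}\ne\alpha_{i_2i_1}\alpha_{i_3i_2}\cdots\alpha_{i_1i_k}.$$

**Proposition 2.** *For any number of firms, a game with a profitable stable equilibrium has circulating influence.*

The proof is in Appendix B. The proposition excludes all symmetric matrices, all hierarchies without loops, and all games with two groups. In $M_\varepsilon$, influence circulates among the trendsetters.

**Remark 2.** The anchors play the part of brand tastes, although their attachment is itself a network effect. They do not explain the smoothness of demand. By Remark 1, even true brand tastes leave a duopoly with a staircase. Smoothness comes from the continuous range of values through which a firm's popularity passes over the cycle.

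### 3.1 Illustrative example 2 (Numeric)

Consider the limit $\varepsilon=0$. The cycle has period $6\ln\varphi\approx2.887$. Revising followers choose firms $0$, $1$ and $2$ in turn, each for a third of the period. Near equal prices,

$$D^j(\mathbf p)=\frac13+\frac1{6\ln\varphi}\,\ln\frac{4+p^{j-1}-p^j}{4+p^j-p^{j+1}}. \tag{4}$$

A firm that cuts its price takes over earlier from its predecessor and yields later to its successor. The first-order condition gives the price $4\ln\varphi\approx1.925$. Unilateral deviations have the following effects.

| Price change | $-1$ | $-0.5$ | $-0.2$ | $0$ | $0.2$ | $0.5$ | $1$ |
|---|---|---|---|---|---|---|---|
| Demand | 0.555 | 0.438 | 0.368 | 0.333 | 0.299 | 0.229 | 0.112 |
| Profit | 0.513 | 0.624 | 0.635 | **0.642** | 0.635 | 0.554 | 0.328 |

## 4 Concluding remark

> (...) some buy from one seller, some from another, in spite of moderate differences of price. (Hotelling, 1929)

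In Hotelling's model this happens because buyers live in different places. In ours, almost all buyers are identical, and it happens because they choose at different times. The distribution of popularity over the cycle takes the place of a distribution of tastes.

The results concern myopic consumers and firms that commit to a price and do not discount. We do not claim that the equilibrium is unique. The least number of groups needed with three firms lies between three and seven, by Proposition 2 and Theorem 2, and we have not determined it.

## Appendix A. Proof of Theorem 2

### A.1 Approximate paths

An *$\eta$-path* solves $\dot\sigma=\beta-\sigma$, where each probability vector $\beta_i(t)$ has expected value within $\eta$ of $\max_jv_i^j$. The following robustness property is standard (compare Benaïm, Hofbauer and Sorin, 2005). Distances are in the maximum norm.

**Lemma 2.** *Fix a game and prices.*

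*(i) If $\eta_k\to0$, any sequence of $\eta_k$-paths on a bounded interval has a subsequence converging uniformly to a path.*

*(ii) Suppose that paths from a compact neighborhood $U$ of a compact set $K$ approach $K$ uniformly. For every $r>0$ there are $\eta,t_1>0$ such that all $\eta$-paths from $U$ stay within $r$ of $K$ after time $t_1$.*

*Proof.* (i) Along a subsequence, the states converge uniformly and the controls $\beta$ converge weakly in $L^2$. The integral of the nonnegative function $\max_jv_i^j-\beta_i\cdot v_i$ passes to the limit, where it is zero.

(ii) Shrink $r$ so that all states within $r$ of $K$ lie in $U$. Choose $t_1>0$ after which all paths from $U$ are within $r/2$ of $K$. By (i), for small $\eta$ all $\eta$-paths from $U$ are within $r$ of $K$ on $[t_1,2t_1]$. Restart the argument at times $t_1,2t_1,\dots$. ∎

### A.2 Proof

Put $\tau=\ln\varphi$, $p_0=4\tau<2$ and $\mathbf p_0=(p_0,p_0,p_0)$. For $W=(w_{ik})$ near $W_0$, consider the values

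$$-\varepsilon p^j+\sum_kw_{ik}\sigma_k^j\quad(i\ne F),\qquad\quad -p^j+\sum_kw_{Fk}\sigma_k^j\quad(i=F).$$

For $\varepsilon>0$ and $W\ge0$, they give the same paths as the game whose matrix is $W$ with its first six rows divided by $\varepsilon$. They also make sense for all $(W,\varepsilon)$ near $(W_0,0)$.

The *limit game* has $W=W_0$, $\varepsilon=0$, $N_F=1$ and all other sizes zero. In it, the six small groups move independently of prices and of the followers. We use two claims, proved in A.3.

**Claim 1.** *At $\mathbf p_0$, the limit game has a periodic orbit $\Gamma$ of period $6\tau$ with a compact neighborhood $U$, both invariant under cyclic relabeling of firms and groups, such that the following holds. For all $(W,\varepsilon,\mathbf p)$ near $(W_0,0,\mathbf p_0)$, paths from $U$ are unique and converge uniformly to one periodic orbit in the interior of $U$. Their common average is a smooth function of $(W,\varepsilon,\mathbf p)$.*

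Let $\gamma$ be the projection of $\Gamma$ on the six small groups. Let $d(\delta)$ be the fraction of a turn of $\gamma$ during which firm $0$ is a best firm for the followers, in the limit game at prices $(p_0+\delta,p_0,p_0)$.

**Claim 2.** *In the limit game, demand near $\mathbf p_0$ is given by (4). Moreover, $(p_0+\delta)\,d(\delta)<p_0/3$ for every nonzero $\delta\ge-p_0$.*

**Local equilibrium.** By Claim 1, profits $\Pi^j$ are smooth in $(W,\varepsilon,N,\mathbf p)$ near the limit game and $\mathbf p_0$. By (4), the first-order conditions $\partial\Pi^j/\partial p^j=0$ hold in the limit game at $\mathbf p_0$. Their Jacobian in prices is the circulant matrix with first row

$$\frac1{24\tau}\,(-4,\ 1-\tau,\ 1+\tau).$$

It is strictly diagonally dominant, hence invertible. The implicit function theorem gives a locally unique solution $\mathbf p^*$ for all nearby parameters, and $\mathbf p^*$ tends to $\mathbf p_0$ in the limit.

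By continuity, there is a fixed neighborhood of $\mathbf p_0$ on which, for all nearby parameters, $\Pi^j$ is strictly concave in $p^j$ and $\partial D^j/\partial p^j<0$. Let $K$ be the periodic orbit at $\mathbf p^*$. Conditions (a) and (b) hold, and all profits are close to $p_0/3$.

From now on assume that $W\ge0$, $\varepsilon>0$ and $0<N_i<2\varepsilon^2$ for $i\ne F$. We prove (c) for all such parameters close enough to the limit game.

**Deviations to $p\ge15$.** Rivals charge less than $2$. The row sums of $W$ are below $13$ for the followers and below $8$ for the other groups. So followers never choose the deviator, and a small group chooses it only if $\varepsilon(p-2)<8$. The deviator's long-run profit is at most $12\varepsilon^2(2+8/\varepsilon)$, which tends to zero.

**Deviations to $p\le15$.** Suppose there are profitable deviations $p_k$, along paths from $U$, in a sequence of games tending to the limit game. By passing to a subsequence and relabeling, we may assume that the deviator is firm $0$ and that $p_k\to p$. If $p=p_0$, Claim 1 and local concavity give a contradiction. So let $p\ne p_0$.

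In the $k$th game, the six small groups follow an $\eta_k$-path of their limit system, with $\eta_k\to0$. In that system, $\gamma$ uniformly attracts the projection of $U$. By Lemma 2(ii), we can choose late windows of length $6\tau$, one for each $k$, with two properties:

- the distance to $\gamma$ on the window tends to zero as $k\to\infty$;
- the average of $\beta_F^0$ on the window is at least its upper long-run average minus $1/k$.

By Lemma 2(i), a subsequence of these segments converges uniformly to one turn of $\gamma$. At any time when firm $0$ is not best for the followers in the limit, it is not best for large $k$. By bounded convergence, the upper limit of the deviation profits is at most $p\,d(p-p_0)$. Claim 2 makes this less than $p_0/3$, a contradiction.

This proves (c). Fixing a small $\varepsilon$ and letting $W>0$ and $N$ vary gives part 2. For $M_\varepsilon$, cyclic symmetry and local uniqueness force equal prices, which gives part 1.

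**More firms.** Cover the $m$ firms by $\lceil m/3\rceil$ triples, allowing overlaps. Give each triple its own copy of $M_\varepsilon$, with no influence between copies. Let all firms charge $p_\varepsilon$, and let $K$ be the product of the cycles.

For a state of one copy, define its *reduced state* by dividing each group's share at outside firms equally among the three inside firms. Take as neighborhood of $K$ the states in which:

- every reduced state lies in $U$;
- every group has share at most $0.1$ outside its triple;
- every anchor has share at least $0.9$ at its own firm.

Suppose at most one firm deviates, to a price at most $15$. While the last two conditions hold, we have the following comparisons.

- An anchor values its own firm at no less than $0.9/\varepsilon-15$, and any other firm at no more than $0.1/\varepsilon$.
- Trendsetter $B_j$ values firm $j$ at no less than $2.7/\varepsilon-15$, and any outside firm at no more than $0.7/\varepsilon$.
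- For followers, the network term is at least $1.8$ at each inside firm and at most $1.2$ at each outside firm. So no outside firm charging $p_\varepsilon$ is best. If the deviator is outside, it is not best either, since some inside firm has network term at least $3.6$ and hence value above $1.6$.

For small $\varepsilon$, therefore, anchors choose their own firm, nobody chooses an outside firm, and the two conditions persist. Outside shares decay like $e^{-t}$. Reduction adds the same amount to a group's values of the three inside firms, so each reduced state follows a path of $M_\varepsilon$.

Conditions (a) and (b) follow, and the deviator gains in no copy. A price above $15$ earns $O(\varepsilon)$ in each copy, as before. Taking $\varepsilon$ small for the given $m$ proves part 3. ∎

### A.3 Proof of the claims

**The cycle.** In the limit game, consider the face of the state space on which $A_j$ uses only firm $j$ and $B_j$ uses only firms $j$ and $j+1$. Put $y_j=\sigma_{B_j}^j-\sigma_{B_j}^{j+1}$. The values of firms $j,j+1,j+2$ to $B_j$ are $3$, $3+y_{j+1}$ and $1-y_{j+1}$. So the face is invariant, and away from ties

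$$\dot y_j=-\operatorname{sgn}(y_{j+1})-y_j .$$

Start at $y=(-a,0,b)$ with $a,b>0$. The path heads straight for $(1,-1,1)$ until $y_0=0$, which happens at time $\ln(1+a)$. The symmetry $y\mapsto-(y_2,y_0,y_1)$ takes the endpoint back to the initial form, with new coordinates

$$G(a,b)=\Big(\frac{a+b}{1+a},\ \frac a{1+a}\Big).$$

The map $G$ fixes $(\varphi^{-1},\varphi^{-2})$. Its derivative there is

$$\begin{pmatrix}\varphi^{-3}&\varphi^{-1}\\ \varphi^{-2}&0\end{pmatrix},$$

with eigenvalues $\varphi^{-1}$ and $-\varphi^{-2}$. The fixed point gives a periodic orbit $\gamma$ with six phases of length $\tau$, on which

$$y(0)=(-\varphi^{-1},0,\varphi^{-2}),\qquad y(t+\tau)=-(y_1,y_2,y_0)(t). \tag{5}$$

**The followers.** On this face, $v_F^j=-p^j+4+y_j-y_{j-1}$. Before prices, the advantage of firm $0$ over firm $1$ is $f=2y_0-y_1-y_2$. By (5), its advantage over firm $2$ is $f(t-\tau)$, and $f(t+3\tau)=-f(t)$.

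In the first three phases, $\dot f$ equals $2-f$, $4-f$ and $2-f$. At times $0,\tau,2\tau,3\tau$, the values of $f$ are

$$-\varphi,\qquad-\varphi^{-3},\qquad1+\varphi^{-2},\qquad\varphi .$$

So $f$ has an increasing inverse $h:[-\varphi,\varphi]\to[0,3\tau]$. Its derivative is $1/(4-s)$ for $-\varphi^{-3}<s<1+\varphi^{-2}$, and $1/(2-s)$ on the two outer intervals.

Near equal prices, firm $0$ is therefore best for the followers exactly during

$$\big[\tau+h(p^0-p^2),\ \ 3\tau+h(p^1-p^0)\big], \tag{6}$$

modulo $6\tau$. The intervals of the other firms are obtained by relabeling and shifting time by $2\tau$ and $4\tau$. Let $\Gamma$ consist of $\gamma$ together with the unique periodic solution of $\dot\sigma_F=\beta_F-\sigma_F$ at $\mathbf p_0$.

**Proof of Claim 1.** The orbit $\Gamma$ has nine switches per period. Trendsetters switch at the six multiples of $\tau$. Followers switch at $h(0)+\tau$, $h(0)+3\tau$ and $h(0)+5\tau$. These nine times are distinct modulo $6\tau$, because $\tau<h(0)<2\tau$.

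Between switches, every group has a unique best firm. At a switch, exactly one group has exactly two best firms. The difference of their values changes at speed $1$ for a trendsetter and $4$ for the followers. This speed does not depend on what the switching group does, since that group has zero weight on itself.

Consequently, for nearby states and parameters, every path crosses the same nine switching surfaces, transversally and in the same order. Paths are thus unique. Between switches they solve affine equations, which extend to the affine hull of the state space.

Fix a transversal section, defined by the $y$ coordinates, at a point of $\Gamma$ where nobody switches. By the implicit function theorem, the switching times and the return map to this section are smooth in the initial point and in $(W,\varepsilon,\mathbf p)$.

In the limit game, the derivative of the return map at $\Gamma$ is block triangular, with three blocks:

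- The shares that vanish on the face belong to options never chosen near $\Gamma$. They contribute the eigenvalue $e^{-6\tau}$.
- The $y$ coordinates contribute the eigenvalues of the derivative of $G^6$, namely $\varphi^{-6}$ and $\varphi^{-12}$.
- The followers' shares influence nobody. They contribute $e^{-6\tau}$.

In a suitable norm, the return map is therefore a contraction of a fixed small ball, uniformly for nearby parameters. Its fixed point is smooth in the parameters, and the corresponding orbit uniformly attracts a fixed compact neighborhood $U$ of $\Gamma$. Intersecting $U$ with its relabelings makes it symmetric.

Along any path from $U$, the times between switches converge to those of the orbit. These times determine the average of $\beta$, and hence that of $\sigma$. The average is thus common to all these paths and smooth in the parameters. ∎

**Proof of Claim 2.** Dividing the length of (6) by $6\tau$ gives (4).

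For $|\delta|\le\varphi$, let $H(\delta)=h(\delta)-h(-\delta)$, which is odd and increasing. On the time circle of length $6\tau$, the set $\{f\ge\delta\}$ is an arc of length $3\tau-H(\delta)$. Firm $0$ is best on the intersection of this arc with its translate by $\tau$. If the arc is shorter than $5\tau$, that is, if $H(\delta)>-2\tau$, we obtain

$$d(\delta)=\frac{(2\tau-H(\delta))^+}{6\tau}=\frac{(p_0-2H(\delta))^+}{3p_0}. \tag{7}$$

*Price increases.* For $\delta>\varphi$ we have $d(\delta)=0$. For $0<\delta\le\varphi$, the bound $h'(s)\ge1/(4-s)$ gives

$$H(\delta)\ge\ln\frac{4+\delta}{4-\delta}\ge\frac\delta2 .$$

By (7), profit is at most $(p_0^2-\delta^2)/(3p_0)<p_0/3$.

*Price cuts.* Let $\delta=-c$ with $c>0$. If $c\ge4/3$, profit is at most $p_0-4/3$, which is below $p_0/3$ because $p_0<2$.

For $c\le4/3$, put $z=c/(2-c)$. We show that $H(c)\le z$. If $c\le\varphi^{-3}$, then

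$$H(c)=\ln\frac{4+c}{4-c}\le\frac{2c}{4-c}\le z .$$

If $\varphi^{-3}\le c\le4/3$, we use $\varphi^{-3}=\sqrt5-2$ and $4/3<1+\varphi^{-2}$. Integrating $h'$ gives

$$e^{H(c)}=\frac{2+\sqrt5}{\sqrt5}\cdot\frac{2+c}{4-c}<1.9\,\frac{1+2z}{2+z}<1+z+\frac{z^2}2<e^z .$$

The middle inequality is equivalent to $0.1-0.8z+2z^2+z^3/2>0$, which holds because the quadratic part has negative discriminant.

The same formula gives $e^{H(4/3)}<2.375<\varphi^2$. Hence $H(c)<2\tau$ for all $c\le4/3$, and (7) applies. Finally, since $p_0<2$,

$$2H(c)\le\frac{2c}{2-c}<\frac{p_0c}{p_0-c}.$$

Therefore $(p_0-c)(p_0+2H(c))<p_0^2$, and profit is below $p_0/3$. ∎

## Appendix B. The necessary conditions

### B.1 Proof of Proposition 1

Suppose that $K=\{\sigma^*\}$ in a profitable stable equilibrium. By (a), $\sigma^*$ is a consumer equilibrium. Genericity gives $\alpha_{ii}>0$ for all $i$.

**No group splits.** We adapt a volume argument known for replicator and regularized learning dynamics (Ritzberger and Weibull, 1995; Flokas et al., 2020).

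Suppose that group $i$ splits, so that $\max_j\sigma_i^{*j}\le1-3c$ for some $c\in(0,1/3)$. Let $R=\sum_k\alpha_{ik}$. Choose $r\in(0,c]$ so small that

$$\frac{\alpha_{ii}c}{4R}>\frac{2r}{c}\,n(m-1). \tag{8}$$

Consider the smooth flow $\dot\sigma=\beta-\sigma$ in which $\beta_k^j$ is proportional to $\exp(v_k^j/\nu)$. Its trajectories are $(\nu\ln m)$-paths. By Lemma 2(ii), for small $\nu>0$ all its trajectories from $U$ stay within $r$ of $\sigma^*$ after a common time $t_1$. Take $\nu$ small enough that also $r/\nu\ge c/(4R)$.

Let $s_k=\sum_j\beta_k^j(1-\beta_k^j)$. The divergence of the flow on the state space is

$$\frac1\nu\sum_k\alpha_{kk}s_k-n(m-1).$$

Let $\mu=\max_j\beta_i^j$. Then $s_i\ge1-\mu$. Since $|\dot v_i^j|\le R$, differentiating $\beta_i$ also gives $|\dot\mu|\le2Rs_i/\nu$ almost everywhere.

Take any time window of length $2r/c$ after $t_1$. Because $\beta=\sigma+\dot\sigma$, the average of each $\beta_i^j$ on the window is at most $(1-3c)+r+c\le1-c$. Hence $\mu\le1-c$ at some time in the window. Otherwise, by continuity and $1-c>1/2$, a single coordinate would exceed $1-c$ throughout.

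There are two cases. If $\mu\le1-c/2$ on the whole window, then $\int s_i/\nu\ge r/\nu$. If not, $\mu$ varies by at least $c/2$, and then $\int s_i/\nu\ge c/(4R)$.

In both cases, (8) bounds the integral of the divergence over the window below by a positive constant. By Liouville's formula, the volume of the image of $U$ tends to infinity. This is impossible, since the flow stays in the compact state space.

**The remaining states are not generic.** Each group is now entirely at one firm, and every firm has customers. Each firm $j$ must have a customer group $i(j)$ that is indifferent between $j$ and some other firm $j'$. Otherwise $\sigma^*$ would remain a consumer equilibrium after a small increase in $p^j$, contradicting (c).

The map $j\mapsto j'$ has a cycle. Summing the indifference equations around it cancels the prices and leaves

$$\sum_{j\text{ in the cycle}}\ \sum_k\alpha_{i(j)k}\big(\sigma_k^{*j}-\sigma_k^{*j'}\big)=0 .$$

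The groups $i(j)$ are distinct, all coefficients lie in $\{-1,0,1\}$, and $\alpha_{i(j)i(j)}$ has coefficient one. This contradicts genericity. ∎

### B.2 Proof of Proposition 2

Suppose that influence does not circulate and that $(\mathbf p^*,K)$ is a stable equilibrium. We find a state in $K$ at which every consumer strictly prefers her own firm. A firm with customers can then raise its price slightly without losing any of them, which contradicts (c).

Divide the groups into the strongly connected classes of the influence graph. Order the classes so that each is influenced only by itself and by earlier classes.

Within a class, every link lies on a cycle, so the absence of circulation forces the reverse link to be present. The product of the ratios $\alpha_{ik}/\alpha_{ki}$ along a walk in the class then depends only on the endpoints. This gives weights $\lambda_i>0$ with $\lambda_i\alpha_{ik}=\lambda_k\alpha_{ki}$ within each class, as in Kolmogorov's reversibility criterion.

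We treat the classes in order. Suppose that the groups before class $C$ have been assigned to firms that they strictly prefer given these assignments. Suppose also that the face $\Sigma'$ of states with these assignments meets $K$. For the first class, $\Sigma'$ is the whole state space. The face $\Sigma'$ is invariant. On it, define

$$\Phi(\sigma)=\sum_{i\in C}\lambda_i\,\sigma_i\cdot\Big(-\mathbf p^*+\sum_{k\notin C}\alpha_{ik}\sigma_k+\frac12\sum_{k\in C}\alpha_{ik}\sigma_k\Big).$$

The sum over $k\notin C$ is constant on $\Sigma'$, and $\partial\Phi/\partial\sigma_i^j=\lambda_iv_i^j$ for $i\in C$. So $\Phi$ is nondecreasing along paths in $\Sigma'$. Paths from $U\cap\Sigma'$ have their limit points in $K\cap\Sigma'$. Hence a maximizer $\hat\sigma$ of $\Phi$ on $K\cap\Sigma'$ also maximizes $\Phi$ on $U\cap\Sigma'$.

At any maximizer in the interior of $U$, the first-order conditions say that the groups in $C$ use only best firms. There is then a path on which these groups stay put while later classes adjust. By (b), their shares must equal those in $\sigma^*$. All such maximizers therefore agree on $C$.

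Suppose that some $i\in C$ has two best firms at $\hat\sigma$. Moving a small share $e$ from a best firm it uses to another best firm changes $\Phi$ by $\lambda_i\alpha_{ii}e^2\ge0$. This produces a maximizer in the interior of $U$ that differs from $\hat\sigma$ on $C$, a contradiction.

So at $\hat\sigma$ each group in $C$ is entirely at its unique best firm. This extends the assignment to $C$, and the new face still meets $K$. After the last class we have the required state. ∎
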